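# A Data Augmentation Approach to Le Cam Equivalence at Every Smoothness: The Threshold Is $n^{2\beta/d}$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic equivalence of density estimation and white noise regression fails when the Hölder smoothness $\beta$ is at most half the dimension $d$. We determine how much of it survives. Allowing a constant factor in the sample size, every procedure with $K$ bits of output in either model can be reproduced in the other with total variation error $\sqrt K\,n^{-\beta/d}$, up to logarithmic factors. A matching lower bound holds in both directions. Thus the models are interchangeable for all decisions of up to about $n^{2\beta/d}$ bits, under every bounded loss, and for $\beta\le d/2$ this fails for larger outputs. Their minimax risks are also comparable over every subclass and in every metric, with no limit on the output size. The proof combines data augmentation with a result of independent interest: differentially private procedures based on noisy labelled points can be simulated from white noise.

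**Keywords:** Asymptotic equivalence, data augmentation, deficiency, differential privacy, nonparametric density estimation

## 1. Introduction

Supervised learning is better understood than unsupervised learning, so it is attractive to reduce the second to the first. For density estimation, noise contrastive estimation classifies data against artificial reference points (Gutmann and Hyvärinen, 2012), and Bos and Schmidt-Hieber (2024) regress on pseudo-responses. Li and Lin (2026) mix reference points into the data before classifying. They judge their rates for Hölder and compositional classes against the minimax rates of regression. This raises a question that no particular estimator can answer: is density estimation statistically the same problem as regression?

The classical framework for this question is that of Le Cam (1986). Brown and Low (1996) proved asymptotic equivalence with Gaussian white noise for regression, and Nussbaum (1996) did so for densities on an interval with $\beta>1/2$. Brown et al. (2004) gave explicit transformations, and Ray and Schmidt-Hieber (2018) obtained sharp bounds on the distance. Equivalence fails at $\beta=1/2$ (Brown and Zhang, 1998). In $d$ dimensions the threshold is $d/2$; see Reiß (2008) for regression. The theory therefore excludes the high-dimensional problems that motivate neural estimators.

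Several results avoid this threshold in special situations. Low and Zhou (2007) compare fixed and Poisson sample sizes for every $\beta>0$. Jirak et al. (2026) study equivalence for additive regression, and Teh and Polyanskiy (2023) compare Poisson and Gaussian channels with scalar input. We know of no published comparison of density estimation with white noise that covers arbitrary decision problems of growing size below the threshold.

In this paper, we give such a comparison and show that it is sharp. We use the deficiency for a bounded number of actions, due to Torgersen (1970). The starting point is to treat the augmentation ratio of Li and Lin (2026) as a variable. Ratio zero gives the original sample, infinite ratio gives white noise, and negative ratios give auxiliary experiments that connect the two.

Our contributions are the following.

(i) With a constant factor in the sample size, the deficiency for $2^K$ actions has order $\min\{1,\sqrt K n^{-\beta/d}\}$, up to logarithms. This holds in both directions, for all $\beta,d$, and for $K$ between a constant and $n$ (Theorems 10 and 11). The classical threshold $\beta=d/2$ is where the transferable output reaches one bit per observation.

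(ii) For every $\beta>0$, minimax risks in the two models are comparable over every subclass and in every metric (Corollary 12).

(iii) For small perturbations of the reference density, no smoothness is needed and the factor in the sample size can tend to one (Theorem 8).

Section 2 sets up the problem and describes the method. Section 3 gives non-asymptotic bounds without smoothness, Section 4 treats Hölder densities, and Section 5 concludes. Proofs are in Appendix A, and the cited tools are stated in Appendix B.

## 2. Data-augmented comparison of experiments

### 2.1 Decision problems

An experiment $E$ is a dominated family of laws indexed by $\theta\in\Theta$. All priors are finitely supported. For a loss $\ell:\Theta\times A\to[0,1]$, with $\mu$ denoting the posterior, the Bayes risk is
$$\mathcal R(E)=\mathbb E\inf_{a\in A}\sum_\theta\mu(\theta)\ell(\theta,a).$$

**Definition 1** *For $K\ge1$, a $K$-bit problem has $|A|\le2^K$ and an arbitrary loss. A metric problem has $A\supseteq\Theta$ and a loss that is a pseudo-metric on $A$ bounded by one. The $K$-bit deficiency is*
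$$\Delta_K(E,E')=\sup\{\mathcal R(E)-\mathcal R(E')\},$$
*where the supremum is over all priors and all $K$-bit problems.*

By Lemma 14, $\Delta_K(E,E')\le\varepsilon$ means that every $K$-bit procedure in $E'$ has a counterpart in $E$ whose output law is within $\varepsilon$ in total variation, for all $\theta$ simultaneously.

We write $E'\sqsubseteq E$ if $E'$ is a randomization of $E$. Then $\mathcal R(E)\le\mathcal R(E')$. If the randomization has total variation error $\varepsilon$, this inequality holds up to $\varepsilon$. We write $E\otimes H$ for independent observation of $E$ and $H$. An inequality $\mathcal R(E)\le c\mathcal R(E')+\varepsilon$ that holds for all priors also holds for $E\otimes H$ and $E'\otimes H$, by conditioning on the data of $H$.

### 2.2 Methodology

We first work on $N$ points with the uniform reference distribution. Each $\theta$ determines an arbitrary vector $g=g_\theta\in[-\delta,\delta]^N$, where $\delta\le1/2$. There are three basic experiments.

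- In the sampling experiment $\mathsf P(n)$, we observe independent Poisson counts with means $n(1+g(x))/N$.
- In the Gaussian experiment $\mathsf G(n)$, we observe independent $Y_x\sim\mathcal N(g(x),N/n)$.
- In the classification experiment $\mathsf C(n)$, we observe $n$ independent labelled points in $\mathcal X=\{1,\dots,N\}\times\{\pm1\}$, with law $P_g(x,s)=(1+sg(x))/(2N)$.

The comparison has three steps.

**Step 1. Data augmentation.** Adding reference points at ratio $\rho$ changes the relative intensity to $1+\tau g$, where $\tau=1/(1+\rho)$. We call $\tau$ the contrast and write $[\tau]$ for the unit mass at $\tau$.

For $0<\tau\le1/(2\delta)$, let $\mathsf E(w[\tau])$ consist of independent Poisson counts with means $w(1+\tau g(x))/(N\tau^2)$. Set $\mathsf E(w[0])=\mathsf G(w)$. For a finitely supported measure $\omega=\sum_iw_i[\tau_i]$, with mass $|\omega|$, put $\mathsf E(\omega)=\bigotimes_i\mathsf E(w_i[\tau_i])$. Then $\mathsf P(n)=\mathsf E(n[1])$, and adding reference points shows that
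$$\mathsf E(w[\tau])\sqsubseteq\mathsf E\big((wT/\tau)[T]\big),\qquad0<\tau\le T.\tag{1}$$

**Step 2. Matching moments.** A good $K$-bit decision can be made from about $K$ posterior draws. When there are far fewer than $\delta^{-2}$ draws, their joint law is nearly determined by a few moments of $\omega$. We match these moments by giving each experiment a small supplement of high contrast.

**Step 3. Removing the supplement.** Contrasts above one correspond to negative augmentation and cannot be generated from the data. We show that posterior sampling from them can be made private, and that private procedures can be simulated from white noise.

## 3. Theoretical analysis

### 3.1 Error decomposition

Let $Q_m(E)$ be the joint law of $(\theta,\theta_1,\dots,\theta_m)$, where $\theta$ is drawn from the prior and the $\theta_i$ are independent posterior draws given the data.

**Definition 2** *Write $E'\preceq_{m,\varepsilon}E$ if, for every prior,*
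$$\mathcal R(E)\le\mathcal R(E')+\sqrt{K/m}+\varepsilon$$
*for all $K$ and all $K$-bit problems, and $\mathcal R(E)\le2\mathcal R(E')+\varepsilon$ for all metric problems.*

**Lemma 3 (Error decomposition)** *Let $E'\sqsubseteq E''$. Suppose that, for every prior, some procedure in $E$ outputs $\theta_1,\dots,\theta_m$ whose joint law with $\theta$ is within $\varepsilon$ of $Q_m(E'')$ in total variation. Then $E'\preceq_{m,\varepsilon}E$.*

### 3.2 Matching error and simulation error

**Lemma 4 (Matching error)** *Let $T\ge1$ and $4\delta T\sqrt{m+1}\le1$. If finitely supported measures $\omega,\omega'$ on $[0,T]$ have the same moments of orders $0,\dots,J$, then for every prior,*
$$\mathrm{TV}\big(Q_m(\mathsf E(\omega)),Q_m(\mathsf E(\omega'))\big)\le2^{1-J}|\omega|.$$

**Lemma 5 (Matching measures)** *Let $J,T\ge1$. There are finitely supported measures with the following properties, where "match" refers to moments of orders $0,\dots,J$.*

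*(a) $\alpha,\alpha'$ are supported in $[T/(4J^2),T]$, each has mass at most $4J^2/T$, and $[1]+\alpha$ matches $[0]+\alpha'$.*

*(b) $\omega,\omega'$ are supported in $[1/(4J^2),1]$, $|\omega|\le2$, and $\omega$ matches $[0]+\omega'$.*

The proofs are in Appendices A.2 and A.3. Interpolation between Poisson and Gaussian disorder is familiar from spin glasses (Guerra and Toninelli, 2004). The duality between moment matching and polynomial inequalities is used for lower bounds by Lepski et al. (1999).

Moment matching cannot remove the supplement, because a measure whose second moment vanishes is a multiple of $[0]$. For this we use differential privacy (Dwork et al., 2006). Call a procedure in $\mathsf C(n)$ *private* if it has finitely many outputs and its output probabilities satisfy $0<p_a(w)\le3p_a(w')$ whenever the samples $w,w'$ differ in one observation.

**Lemma 6 (Private posterior sampling)** *Let $u_0\ge8\log(4N^2)$ be an integer with $32m\delta^2u_0\le1$. For every prior there is a private procedure in $\mathsf C(n)$ whose output law, at every sample, is within $3e^{-u_0/2}$ in total variation of $m$ independent posterior draws.*

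Privacy of one posterior draw is well known (Wang et al., 2015). Direct composition would allow only about $1/\delta$ draws. To reach about $1/\delta^2$, we use a Lipschitz envelope, related to the extension method of Borgs et al. (2018), together with Maurey's sampling argument (Pisier, 1981).

**Theorem 7 (Simulation of private procedures)** *There is a universal constant $C$ with the following property. For every private procedure in $\mathsf C(n)$ and every $0<\varepsilon\le1/2$, some procedure in $\mathsf G(Cn\log^3(2nN/\varepsilon))$ has an output law within $\varepsilon$ of it in total variation, simultaneously for all $g\in[-1/2,1/2]^N$.*

The number of outputs does not enter this bound. The proof, in Appendix A.5, replaces the observations one at a time and restores privacy after each replacement.

### 3.3 Non-asymptotic error bound

**Theorem 8 (Non-asymptotic error bound)** *There is a universal constant $C$ with the following property. Let $n\ge2$, $0<\eta\le1$ and $0<\varepsilon\le\delta$, and suppose that*
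$$\Lambda:=C\eta^{-1}\log^{10}(nN/\varepsilon)\le\min\{1/\delta,\ n^{1/3}\}.$$
*Let $(E,E')$ be either $(\mathsf P((1+\eta)n),\mathsf G(n))$ or $(\mathsf G((1+\eta)n),\mathsf P(n))$. Then*
$$\Delta_K(E,E')\le\Lambda\,\delta\sqrt K\quad\text{for all }K\ge1,$$
*and $\mathcal R(E)\le8\mathcal R(E')+\varepsilon$ for every prior and every metric problem.*

The proof is in Appendix A.6. No condition is placed on the family $\{g_\theta\}$ beyond its amplitude, and $N$ enters only through its logarithm.

## 4. Circumventing the smoothness threshold

**Assumption 9 (Hölder densities)** *Fix $\beta>0$, $d\ge1$ and $0<b<1<B$, and let $s$ be the largest integer below $\beta$. The parameter set $\mathcal F$ consists of all probability densities $f\ge b$ on $[0,1]^d$ whose derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B$.*

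In $\mathsf D(n)$ we observe $n$ independent points with density $f$. In $\mathsf W(n)$ we observe $dY=f\,dx+n^{-1/2}dW$.

**Theorem 10 (Upper bound)** *Under Assumption 9 there is an integer $C_0=C_0(\beta,d,b,B)$ with the following property. Let $(E,E')$ be either $(\mathsf D(C_0n),\mathsf W(n))$ or $(\mathsf W(C_0n),\mathsf D(n))$. For every $\gamma>0$ and all $n\ge n_0(\beta,d,b,B,\gamma)$:*

*(a) for all $K\ge1$,*
$$\Delta_K(E,E')\le\sqrt K\,n^{-\beta/d}(\log n)^{11+2\beta/d};$$

*(b) $\mathcal R(E)\le8\mathcal R(E')+n^{-\gamma}$ for every prior and every metric problem.*

**Theorem 11 (Lower bound)** *Under Assumption 9, for every integer $\lambda\ge1$ there are $c,K_0>0$ such that, for all large $n$ and all $K_0\le K\le n$,*
$$\min\big\{\Delta_K(\mathsf D(\lambda n),\mathsf W(n)),\ \Delta_K(\mathsf W(\lambda n),\mathsf D(n))\big\}\ge c\min\{1,\sqrt K\,n^{-\beta/d}\}.$$

The proofs are in Appendices A.7 and A.8. The lower bound uses random signs on small cells, in the spirit of Brown and Zhang (1998). Theorem 10 and Lemma 14 give the following consequence.

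**Corollary 12 (Minimax risks)** *For every subclass $\mathcal F_0\subseteq\mathcal F$, the risk comparisons of Theorem 10 hold for minimax risks over $\mathcal F_0$. This applies to every $K$-bit problem and every metric problem with a totally bounded action space. The subclass and the loss may depend on $n$.*

In particular, any compositional subclass of $\mathcal F$ has the same polynomial minimax rate in both models, whether error is measured in total variation, supremum norm or Wasserstein distance, or through a bounded functional.

Part (a) reproduces the whole distribution of an estimator. A supremum-norm net of $\mathcal F$ at resolution $n^{-\beta/(2\beta+d)}$ needs $O(n^{d/(2\beta+d)})$ bits (Kolmogorov and Tikhomirov, 1959). Every estimator with values in such a net therefore transfers in law once $\beta/d>(\sqrt5-1)/4\approx0.309$.

**Remark 13** *The bounds for $(\mathsf D(C_0n),\mathsf W(n))$ also hold when $b=0$. Replacing each observation by a uniform point with probability $1/2$ gives a sample from $(1+f)/2$, as in Li and Lin (2026). The experiment $\mathsf W(4n)$ for this mixture is equivalent to $\mathsf W(n)$ for $f$.*

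## 5. Conclusions

Below the classical threshold, density estimation and white noise regression remain equivalent for outputs of up to about $n^{2\beta/d}$ bits, and their risks remain comparable in every metric. The logarithmic factors are not optimized, and the simulations are not computationally efficient. For the full Hölder ball we allow a constant factor in the sample size, whereas the local result needs only $1+o(1)$.

## Appendix A. Proofs of lemmas and theorems

### A.1 Proof of Lemma 3

**Proof** Since losses lie in $[0,1]$, it suffices to treat draws with the exact law $Q_m(E'')$. Condition on the data of $E''$.

In a $K$-bit problem, choose $a$ to minimize $m^{-1}\sum_i\ell(\theta_i,a)$. The expected minimum is at most the optimal posterior loss. By Hoeffding's lemma, the largest excess of a posterior loss over its empirical version has expectation at most $\sqrt{\log|A|/(2m)}\le\sqrt{K/m}$.

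In a metric problem, output $\theta_1$ and use $\ell(\theta,\theta_1)\le\ell(\theta,a)+\ell(\theta_1,a)$ for every $a$. In both cases, conclude with $\mathcal R(E'')\le\mathcal R(E')$. ■

### A.2 Proof of Lemma 4

**Proof** Restrict $\Theta$ to the support of the prior. Put $k=m+1$ and fix $F:\Theta^k\to[0,1]$. For $z\in(0,\infty)^\Theta$, let $|z|=\sum_\theta z_\theta$, $\mu=z/|z|$ and $\Phi(z)=|z|\,\mu^{\otimes k}(F)$.

Let $Z$ be the vector of prior weights times likelihood ratios relative to $g=0$. The mean of $F$ under $Q_m$ is $\mathbb E_0\Phi(Z)$, and $\mathbb E_0|Z|=1$.

Fix $x$, and regard $g(x)$ as a function of $\theta$ with $\mu$-mean $\bar g$. Define
$$\varphi_{z,x}(\tau)=\Phi\big(z(1+\tau g(x))\big)=|z|(1+\tau\bar g)\,\mu^{\otimes k}\Big(F\prod_{i=1}^k(1+\zeta(\theta_i))\Big),\qquad\zeta=\frac{\tau(g(x)-\bar g)}{1+\tau\bar g}.$$
This is analytic on the complex disc $|\tau|\le1/(2\delta\sqrt k)$. There $\mu(\zeta)=0$ and $\mu(|\zeta|^2)\le1/k$, so
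$$|\varphi_{z,x}(\tau)|\le\tfrac32|z|(1+1/k)^{k/2}\le3|z|.$$
By Cauchy's estimate, its Taylor coefficients satisfy $|c_j(z,x)|\le3|z|(2T)^{-j}$.

Now increase the weight of one contrast $\tau$. If $\tau>0$, then $Z$ is a martingale that is multiplied by $1+\tau g(x)$ at rate $1/(N\tau^2)$ for each $x$. If $\tau=0$, then $dZ=ZN^{-1/2}\sum_xg(x)\,dB_x$. Itô's formula shows that the partial derivative of $\mathbb E_0\Phi(Z)$ in this weight is
$$\frac1N\sum_x\mathbb E_0\frac{\varphi_{Z,x}(\tau)-\varphi_{Z,x}(0)-\tau\varphi_{Z,x}'(0)}{\tau^2}=\frac1N\sum_x\mathbb E_0\sum_{j\ge0}c_{j+2}(Z,x)\tau^j,$$
where the right side also covers $\tau=0$. All terms in Itô's formula are $O(|Z|)$ and $Z$ has locally bounded second moments. This justifies taking expectations and shows that the partial derivatives are continuous.

Differentiate along $(1-t)\omega+t\omega'$. The terms with $j\le J$ cancel. The remaining terms contribute at most $(|\omega|+|\omega'|)2^{-J}$. Integrate over $t\in[0,1]$ and take the supremum over $F$. ■

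### A.3 Proof of Lemma 5

**Proof** Let $I=[T/(4J^2),T]$, and let $Q$ be a polynomial of degree at most $J$. By Lemma 15,
$$\|Q\|_{[0,T]}\le\|Q\|_I+\tfrac12\|Q\|_{[0,T]}.$$
Hence $|Q(0)|\le2\|Q\|_I$ and $|Q(1)-Q(0)|\le(4J^2/T)\|Q\|_I$.

By the Hahn–Banach and Carathéodory theorems, a functional on a finite-dimensional subspace of $C(I)$ is represented by a finitely supported signed measure of the same norm. Represent $Q\mapsto Q(1)-Q(0)$ as $\alpha'-\alpha$. With $T=1$, represent $Q\mapsto Q(0)$ as $\omega-\omega'$. ■

### A.4 Proof of Lemma 6

**Proof** Restrict $\Theta$ to the support of the prior. Let $\mu_w$ be the posterior at the sample $w$, and let $d_H$ be Hamming distance. For $a=(\theta_1,\dots,\theta_m)$, put
$$p_a(w)=\max_{w'}e^{-d_H(w,w')}\mu_{w'}^{\otimes m}(a),\qquad S(w)=\sum_ap_a(w).$$
Then $p_a(w)\ge\mu_w^{\otimes m}(a)$, and neighbouring values of $p_a$ have ratio at most $e$. It suffices to show that $S(w)\le1+3e^{-u_0/2}$, since $p_a/S$ then has both required properties.

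Fix $w$ and write $\mu=\mu_w$ and $\mu^h=\mu e^h/\mu(e^h)$. Let $\mathcal H$ be the set of differences of two functions of the form $\theta\mapsto\log(1+sg_\theta(x))$. It has at most $4N^2$ elements, each bounded by $4\delta$. If $d_H(w,w')=u$, then $\mu_{w'}=\mu^h$ with $h=h_1+\dots+h_u$ and $h_i\in\mathcal H$.

*Distances $u\le u_0$.* Let $U(a)=\max_{h_0\in\mathcal H}\sum_{i\le m}(h_0(\theta_i)-\mu(h_0))$. Jensen's inequality gives $\mu_{w'}^{\otimes m}(a)\le e^{uU(a)}\mu^{\otimes m}(a)$. By Hoeffding's lemma, the maximum over these $w'$, summed over $a$, is at most
$$1+\mu^{\otimes m}\big(e^{u_0(U-1)}\big)\le1+4N^2e^{8m\delta^2u_0^2-u_0}\le1+e^{-u_0/2}.$$

*Distances $u>u_0$.* Put $k=\lceil u/u_0\rceil\le2u/u_0$. Let $h'=(u/k)\sum_{j\le k}h_{I_j}$, with independent uniform indices $I_j\in\{1,\dots,u\}$. Since $\mathbb Eh'=h$, Jensen's inequality and Hoeffding's lemma give, for every $a$,
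$$\mathbb E\log\frac{(\mu^{h'})^{\otimes m}(a)}{(\mu^h)^{\otimes m}(a)}=-m\,\mathbb E\log\mu^h(e^{h'-h})\ge-\frac{8m\delta^2u^2}k\ge-\frac u4.$$
So some value of $h'$ makes the ratio at least $e^{-u/4}$. As $w'$ ranges over all samples at distance $u$, there are at most $(4N^2)^k\le e^{u/4}$ possible functions $h'$. Distance $u$ therefore contributes at most $e^{-u}e^{u/4}e^{u/4}$ to $S(w)$. Summing over $u>u_0$ gives at most $2e^{-u_0/2}$. ■

### A.5 Proof of Theorem 7

**Proof** Let $q$ be the smallest integer with $3^q\ge1620n^2N/\varepsilon^2$, and let $L=C_1q^3$ for a large universal $C_1$. Split $\mathsf G(Ln)$ into independent copies $Y^1,\dots,Y^n$ of $\mathsf G(L)$. Write $P$ for integration against $P_g$ or any of its powers. The construction will not depend on $g$.

*Replacing one observation.* For $\phi:\mathcal X\to\mathbb R$, put
$$Y(\phi)=\frac1{2N}\sum_{x,s}\phi(x,s)(1+sY_x).$$
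This is linear in $\phi$, and $Y(1)=1$. It is Gaussian with mean $P\phi$ and variance
$$\frac1{4LN}\sum_x\big(\phi(x,1)-\phi(x,-1)\big)^2\le\frac2L\mathrm{Var}_P(\phi).$$
Call $\phi>0$ *flat* if $\max\phi\le9\min\phi$. Let $\hat Y(\phi)$ be $Y(\phi)$ clipped to $[\frac12\min\phi,\,2\max\phi]$. We claim that, for flat $\phi,\chi$ and integers $1\le\nu\le q$,
$$\mathbb E|\hat Y(\phi)-Y(\phi)|\le3^{-q}P\phi,\tag{2}$$
$$\mathbb E\big[\hat Y(\phi)^{\nu+1}\hat Y(\chi)^{-\nu}\big]\le(1+3^{-q})\,P(\phi^{\nu+1}\chi^{-\nu}).\tag{3}$$

By homogeneity, assume $P\phi=P\chi=1$. Then $\phi,\chi\in[1/9,9]$, and both Gaussian variances are at most $18/L$. Clipping changes $Y(\phi)$ by at most $|Y(\phi)-1|$, and only when this exceeds $1/2$. This gives (2).

For (3), use the identity
$$\frac{u^{\nu+1}}{v^\nu}=(\nu+1)u-\nu v+\frac{(u-v)^2}v\sum_{j=0}^{\nu-1}(\nu-j)\Big(\frac uv\Big)^j.$$
With $\sigma^2=P(\phi-\chi)^2$, it gives $P(\phi^{\nu+1}\chi^{-\nu})\ge1+\nu\sigma^2/9$.

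Now take $u=Y(\phi)$ and $v=Y(\chi)$. On the event $\max(|u-1|,|v-1|)\le1/(4q)$ there is no clipping, and the last term is at most $3\nu^2(u-v)^2$. By Gaussian symmetry, the linear terms contribute at most one to the expectation over this event. The complement has probability at most $4e^{-C_1q/576}$, and there the clipped expression is at most $18^{2q+1}$. The left side of (3) is therefore at most $1+6\nu^2\sigma^2/L+3^{-q}$. Since $L\ge54q$, this proves (3).

*The recursion.* Fix an output $a$ and set $p^0=p_a$. For $t=1,\dots,n$, define functions on $\mathcal X^{n-t}$ by
$$\tilde p^{\,t}(w)=\hat Y^t\big(p^{t-1}(\cdot,w)\big),\qquad p^t(w)=\min_z9^{d_H(w,z)}\tilde p^{\,t}(z).$$
Neighbouring values of $p^t$ have ratio at most $9$, so every function passed to $\hat Y^t$ is flat. To show that the minimum removes little mass, we use the potential
$$\Psi_\kappa(p)=\sum_{w,z}P(w)\,\kappa^{d_H(w,z)}\,p(w)^{q+1}p(z)^{-q}\ \ge\ Pp.$$
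Put $\xi=9^{-q}$, $\kappa_0=3^{-q}/(2nN)$ and $\kappa_t=\kappa_0-2t\xi$. Then $\kappa_t\ge\kappa_0/2\ge\xi$ for $t\le n$. Privacy gives
$$\Psi_{\kappa_0}(p^0)\le(1+2N\kappa_03^q)^nPp^0\le e\,Pp^0.$$
Apply (3) with $\nu=q$ to each pair $(w,z)$. The resulting terms are those terms of $\Psi_{\kappa_{t-1}}(p^{t-1})$ in which the first coordinates agree. Hence
$$\mathbb E\Psi_{\kappa_{t-1}}(\tilde p^{\,t})\le(1+3^{-q})\,\mathbb E\Psi_{\kappa_{t-1}}(p^{t-1}).$$

Next, $p^t\le\tilde p^{\,t}$ and $p^t(z)^{-q}\le\sum_{z'}\xi^{d_H(z,z')}\tilde p^{\,t}(z')^{-q}$. The sum $\sum_z\kappa_t^{d_H(w,z)}\xi^{d_H(z,z')}$ factorizes over coordinates. A coordinate with $w_i=z_i'$ contributes at most $1+\xi/n$, and any other contributes at most $\kappa_t+2\xi=\kappa_{t-1}$. Therefore
$$\Psi_{\kappa_t}(p^t)\le e^\xi\,\Psi_{\kappa_{t-1}}(\tilde p^{\,t}).$$
By induction, all these potentials have expectation at most $4Pp^0$.

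If $p^t(w)<\tilde p^{\,t}(w)$, then some $z\ne w$ satisfies $\xi^{d_H(w,z)}(\tilde p^{\,t}(w)/\tilde p^{\,t}(z))^q>1$. Consequently,
$$P(\tilde p^{\,t}-p^t)\le(\xi/\kappa_{t-1})\,\Psi_{\kappa_{t-1}}(\tilde p^{\,t}).$$
Combining this with (2), and putting $\varrho=20nN3^{-q}$, we obtain
$$\mathbb E\,P\big|p^t-Y^t(p^{t-1})\big|\le\varrho\,Pp^0,\tag{4}$$
where $Y^t$ acts on the first coordinate. Since $Y^t$ is unbiased, the final numbers $p_a^n>0$ satisfy
$$\sum_a|\mathbb Ep_a^n-Pp_a|\le n\varrho.\tag{5}$$

*Normalization.* Let $V^t=1+\sum_ap_a^t$, so that $V^0=2$. This function is flat in each coordinate. By (4) and (2), $\mathbb EP|V^t-\hat Y^t(V^{t-1})|\le2\varrho$. Also $V^t\ge1$ and $\hat Y^t(V^{t-1})\ge1/2$. Applying (3) with $\nu=1$ and $\phi=1$ gives
$$\mathbb EP(1/V^t)\le\mathbb EP(1/V^{t-1})+5\varrho.$$
Thus $\mathbb E(1/V^n)\le1/2+5n\varrho$, while $\mathbb EV^n\le2+n\varrho$ by (5). It follows that $\mathbb E[(V^n-2)^2/V^n]\le21n\varrho$. By Cauchy–Schwarz, $\mathbb E|\sum_ap_a^n-1|\le8\sqrt{n\varrho}$.

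Output $a$ with probability proportional to $p_a^n$. By (5), the total variation error is at most $9\sqrt{n\varrho}\le\varepsilon$. ■

### A.6 Proof of Theorem 8

**Proof** Put $\mathcal L=\log(nN/\varepsilon)$ and
$$J=\lceil\log_2(28n/\varepsilon)\rceil,\qquad T=\frac{C_2\mathcal L^9}\eta,\qquad m=\Big\lfloor\frac c{T^2\delta^2\mathcal L}\Big\rfloor,\qquad w=\frac{16J^4n}T.$$
Here $c$ is a small and $C_2$ a large universal constant. If the constant in $\Lambda$ is large enough, then $m\ge1$ and $T^3\le n$. We also have $w\le n$ and $4\delta T\sqrt{m+1}\le1$. Write $\preceq$ for $\preceq_{m,\varepsilon/7}$.

Take $\alpha,\alpha'$ from Lemma 5(a). By (1), both $\mathsf E(n\alpha)$ and $\mathsf E(n\alpha')$ are randomizations of $\mathsf E(w[T])$. Lemmas 3 and 4, applied to $n([1]+\alpha)$ and $n([0]+\alpha')$, give
$$\mathsf P(n)\preceq\mathsf G(n)\otimes\mathsf E(w[T]),\qquad\mathsf G(n)\preceq\mathsf P(n)\otimes\mathsf E(w[T]).\tag{6}$$

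The experiment $\mathsf E(w[T])$ is $\mathsf P(n')$ for the parameter $Tg$, where $n'=w/T^2\ge16J^4$. It is obtained by keeping the positively labelled points among a Poisson$(2n')$ number of labelled points. Up to error $e^{-n'/2}\le\varepsilon/28$, it is therefore a randomization of $\mathsf C(\lceil4n'\rceil)$ for $Tg$.

Apply Lemma 6, with $u_0=\lceil8\log(4N^2)+2\log(84/\varepsilon)\rceil$, and then Theorem 7. Each contributes an error of at most $\varepsilon/28$. Since $\mathsf G(t)$ for $Tg$ is $\mathsf G(T^2t)$ for $g$, Lemma 3 gives
$$\mathsf E(w[T])\preceq\mathsf G(w'),\qquad w'=C_3\mathcal L^3w,\tag{7}$$
with $C_3$ universal. Choose $C_2$ so that $8J^2w'\le\eta n$. Lemmas 3, 4 and 5(b), followed by (1), give
$$\mathsf G(w')\preceq\mathsf P(8J^2w').\tag{8}$$

Combine the first relation in (6) with (7), and the second with (7) and (8). Each chain has at most three steps. For $K$-bit problems the total error is at most $3\sqrt{K/m}+\varepsilon\le\Lambda\delta\sqrt K$. For metric problems the factor is at most $8$, and the additive error is at most $(1+2+4)\varepsilon/7$. ■

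### A.7 Proof of Theorem 10

**Proof** Assume without loss of generality that $\gamma\ge\beta/d$. Constants $C$ depend only on $\beta,d,b,B$, and all randomizations below may have error $O(n^{-\gamma-1})$. Let $\Pi(h)$ denote a Poisson process with intensity $h$. Poisson tail bounds give $\mathsf D(n)\sqsubseteq\Pi(2nf)$ and $\Pi(nf)\sqsubseteq\mathsf D(2n)$.

Partition $[0,1]^d$ into $k^d$ equal cubes, with $M=n/k^d\in[\log^2n,\,2^d\log^2n]$. Let $\bar f$ be the $L_2$ projection of $f$ onto piecewise polynomials of degree at most $s$, and let $r=f-\bar f$. Taylor's theorem gives
$$\|r\|_\infty\le C(n^{-1}\log^2n)^{\beta/d}.\tag{9}$$
For large $n$ we have $\|r\|_\infty\le b/4$ and $3b/4\le\bar f\le2B$.

*The polynomial part.* Rescale one cube to $[0,1]^d$ and write $\bar f=\sum_{j\le D}a_j\phi_j$. Here the $\phi_j$ are orthonormal polynomials bounded by some $H\ge1$, and $|a_j|\le B$. Put $B'=4HB$. A *coefficient coin* is a random sign with mean $a_j/B'$. We use four exact simulations.

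1. *Coins from white noise.* The sign of an $\mathcal N(a_j,1)$ observation has a bias that is an analytic function of $a_j$ with an analytic inverse. Lemma 16 converts such signs into coefficient coins.

2. *Coins from points.* Let $\phi^\pm=H\pm\phi_j/2$ and $t^\pm=\int f\phi^\pm\in[Hb/2,3HB/2]$. Thin a copy of $\Pi(f)$ with retention probability $\phi^\pm/(2H)$. The result is empty with probability $e^{-t^\pm/(2H)}$, so Lemma 16 gives signs with means $\pm t^\pm/(2HB)$. Their equal mixture is a coefficient coin.

3. *Gaussians from coins.* Propose $X$ with density proportional to $e^{-x^2/2+B'|x|}$. Toss a Poisson$(2B'|X|)$ number of coefficient coins, and accept if all equal $\operatorname{sign}X$. The acceptance probability is $e^{a_jX-B'|X|}$, so the accepted value is $\mathcal N(a_j,1)$.

4. *Points from coins.* Given $x$, choose $j$ uniformly and multiply its coin by an independent sign with mean $\phi_j(x)/H$. The product has mean $\bar f(x)/(DHB')$. Lemma 16 gives coins with success probabilities $(\bar f(x)-b/2)/(3B)$ and $(3B-\bar f(x))/(3B)$. Thinning reference points produces $\Pi(\bar f-b/2)$ and $\Pi(3B-\bar f)$.

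Each simulation consumes a number of inputs with uniformly exponential tails. By Chernoff's bound, $O(M)$ outputs require $O(M)$ inputs, except with probability $e^{-M}$. Take a union bound over the cubes. For each fixed $c$, both $\mathsf D(Cn)$ and $\mathsf W(Cn)$, with $C$ also depending on $c$, can then generate independent copies of
$$\Pi\big(cn(\bar f-b/2)\big),\qquad\Pi\big(cn(3B-\bar f)\big),\qquad\mathsf A,\tag{10}$$
where $\mathsf A$ observes every coefficient with independent $\mathcal N(0,1/M)$ noise.

*The remainder.* Let $\mathsf W_r(t)$ be white noise with drift $r$ and noise level $t^{-1/2}$. Replacing the polynomial coefficients gives
$$\mathsf W_r(t)\sqsubseteq\mathsf W(t),\qquad\mathsf W(n)\sqsubseteq\mathsf W_r(n)\otimes\mathsf A.$$

Refine the partition into $N=n^{O(1)}$ equal cubes on which $r$ oscillates by at most $n^{-\gamma-2}$. Replacing $r$ by its averages on these cubes changes the experiments below by $O(n^{-\gamma-1})$ in total variation. Theorem 8 then applies with $\eta=1$, $\varepsilon=n^{-\gamma-1}$, and $\delta$ a constant multiple of the bound in (9).

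For one direction, superposition gives
$$\Pi(2nf)\sqsubseteq\Pi\big(2n(b/2+r)\big)\otimes\Pi\big(2n(\bar f-b/2)\big).$$
The first factor is $\mathsf P(nb)$ for $g=2r/b$. Theorem 8 replaces it by $\mathsf W_r(8n/b)$. By (10), the resulting product is a randomization of $\mathsf W(Cn)$.

For the other direction, $\mathsf W_r(n)$ is $\mathsf G(9B^2n)$ for $g=r/(3B)$. Theorem 8 replaces it by
$$\Pi\big(6Bn(3B+r)\big)\sqsubseteq\Pi(6Bnf)\otimes\Pi\big(6Bn(3B-\bar f)\big).$$
By (10), this product together with $\mathsf A$ is a randomization of $\mathsf D(Cn)$.

Each direction uses Theorem 8 once, with $\Lambda=O(\log^{10}n)$. Together with (9), this proves (a) and (b). ■

### A.8 Proof of Theorem 11

**Proof** Fix a nonzero smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Let $M$ be a large integer depending on $\lambda$ and $d$. Partition $[0,1]^d$ into cubes of side $h=1/\lceil(Mn)^{1/d}\rceil$, so that $2^{-d}/M\le nh^d\le1/M$. Let $\psi_j$ be the rescaled copy of $\psi$ on cube $j$.

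With $\delta=c_0h^\beta$ and $c_0$ small, all densities $f_\sigma=1+\delta\sum_j\sigma_j\psi_j$ with $\sigma_j=\pm1$ belong to $\mathcal F$. Give the signs the uniform prior. In both experiments they remain independent under the posterior. Denote their posterior means by $v_j$.

An action is a vector $a$ with entries in $\{0,\pm1\}$, exactly $k$ of them nonzero, where $k\le\min\{n,1/(4\delta^2)\}$. The loss is $(1-U)/2$, with $U=\sin(t\langle a,\sigma\rangle)$ and $t=k^{-1/2}$. The posterior mean of $U$ is
$$\operatorname{Im}\prod_{j:a_j\ne0}(\cos t+ia_jv_j\sin t)\le\frac2{\sqrt k}\sum_{j:a_j\ne0}|v_j|,\tag{11}$$
because each factor has modulus at most one and argument at most $2t|v_j|$ in absolute value.

Conversely, suppose that a procedure makes the $k$ nonzero products $a_j\sigma_j$ independent, with common mean $v\in[0,\delta]$. Then
$$\mathbb EU\ge(\cos t)^k\sin\big(k\arctan(v\tan t)\big)\ge v\sqrt k/3.\tag{12}$$
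Below, $c>0$ does not depend on $M$.

*White noise is better.* Require $a$ to be supported on $k$ fixed cubes. In $\mathsf W(n)$, the choice $a_j=\operatorname{sign}\int\psi_j\,dY$ has $c\delta/\sqrt M\le v\le\delta$. In $\mathsf D(\lambda n)$,
$$v_j=\tanh\sum_i\operatorname{artanh}(\delta\psi_j(X_i)),$$
so $\mathbb E|v_j|\le2\delta\lambda/M$. By (11) and (12), the optimal values of $\mathbb EU$ differ by at least
$$\delta\sqrt k\Big(\frac c{3\sqrt M}-\frac{4\lambda}M\Big).$$

*Sampling is better.* Fix $k$ disjoint groups of $M$ cubes, and require $a$ to select one cube from each group. There are $(2M)^k$ actions. From $\mathsf D(n)$, take a subsample of size Poisson$(n/2)$, which is possible up to error $e^{-cn}$. In each occupied group, pick a random sample point $X$, select its cube $j$, and set $a_j=\operatorname{sign}\psi_j(X)$. Choose signs at random when $\psi_j(X)=0$ or the group is empty. The groups are independent, and $c\delta\le v\le\delta$.

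In $\mathsf W(\lambda n)$, we have $v_j=\tanh(z^2\sigma_j+z\zeta_j)$, with standard Gaussian $\zeta_j$ and $z\le\delta\sqrt{\lambda/M}\le1$. The maximum of $|v_j|$ over a group has expectation at most $z(1+\sqrt{2\log(2M)})$. The optimal values of $\mathbb EU$ therefore differ by at least
$$\delta\sqrt k\Big(\frac c3-2\sqrt{\lambda/M}\big(1+\sqrt{2\log(2M)}\big)\Big)-2e^{-cn}.$$

Fix $M$ so that both brackets are positive, and take $k=\lfloor\min\{K/\log_2(2M),\,1/(4\delta^2)\}\rfloor$. ■

## Appendix B. Supporting lemmas

**Lemma 14 (Le Cam, 1986; Torgersen, 1991)** *For a dominated experiment, a finite action set and a loss in $[0,1]$, the minimax risk over randomized procedures is the supremum of the Bayes risks over finitely supported priors. Moreover,*
$$\Delta_K(E,E')=\sup_{S'}\inf_S\sup_\theta\mathrm{TV}\big(\mathrm{law}_\theta(S),\mathrm{law}_\theta(S')\big),$$
*where $S$ and $S'$ are randomized procedures in $E$ and $E'$ with a common output set of size at most $2^K$.*

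The first statement extends to totally bounded metric action spaces by passing to arbitrarily fine finite nets.

**Lemma 15 (Markov's inequality; DeVore and Lorentz, 1993, Chapter 4)** *Every polynomial $Q$ of degree at most $J$ satisfies $\|Q'\|_{[0,T]}\le(2J^2/T)\|Q\|_{[0,T]}$ in supremum norm.*

**Lemma 16 (Nacu and Peres, 2005, Theorem 2)** *Let $I\subset(0,1)$ be a closed interval, and let $F:I\to(0,1)$ be real analytic. There is an algorithm that, for every unknown $p\in I$, turns independent $p$-coins into an $F(p)$-coin using a number of inputs with exponential tails.*

The tails are uniform on $I$. Indeed, changing $p$ to $p'$ multiplies the probability of needing more than $t$ inputs by at most $\max\{p'/p,(1-p')/(1-p)\}^t$, and $I$ is compact.
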